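# Dimension-independent convergence of recursive bi-orthogonal expansions for generic sums of separated products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive bi-orthogonal decomposition expands a function of $d$ variables into orthogonal products by splitting off one variable at a time and decomposing each remainder separately. A weighted sum of $r$ products can generate $r^{d-1}$ terms in this way. We ask how many of them are needed. We assume that the products are real and separated, meaning that any two have overlap at most $\kappa<1$ on every block of $\ell$ consecutive variables. We prove that, for almost every choice of the weights, the $N$ largest terms approximate the sum at an algebraic rate, uniformly in $d$. The exponent depends only on $r$, $\ell$ and $\kappa$, and the algorithm is not modified. The key idea is that descending one level of the tree acts on the weights by a map that expands volume in logarithmic coordinates. We also solve a two-term family in closed form. It shows that an exceptional set of weights and some separation hypothesis are both needed. It also yields a solution of the heat equation whose dynamically orthogonal and bi-orthogonal expansions need exponentially different numbers of terms, although no eigenvalues cross.

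## 1. Introduction

Sums of products of univariate functions are among the simplest objects in high-dimensional approximation [1]. They arise as mixtures of product densities, and as solutions of separable linear partial differential equations (PDEs) with low-rank initial data. Formats such as the tensor train (TT) [2] store a sum of $r$ products at a cost linear in the dimension $d$.

Dektor and Venturi [3] built a solver for high-dimensional PDEs on a different expansion. They apply the bi-orthogonal (Schmidt) decomposition to the first variable, and then recursively to each remainder. The resulting tree is truncated by thresholding products of singular values. It is then propagated in time by imposing dynamic orthogonality (DO) [4] or bi-orthogonality (BO) [5] at every node. Because the remainders are treated separately, the expansion is not a TT decomposition in the sense of [2], as the same authors point out in [6]. In particular, small TT ranks do not bound its size. The fifty-dimensional examples in [3] all have rank one, which leaves open what happens for a sum of two or more products.

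The same decomposition is known for arrays as PARATREE [7] and TTr1SVD [8], and for parametric PDEs as the recursive proper orthogonal decomposition [9, 10]. The number of terms is bounded in [8] by the product of the branching numbers, here $r^{d-1}$, and this growth is identified there as a main limitation. The estimates in [9, 10] exploit the regularity of particular PDE solutions in a given number of parameters. Estimates for the TT format proper, such as [11], do not apply. To our knowledge, no convergence rate uniform in $d$ was known for sums of non-orthogonal products.

In this paper we prove such a rate for every $r$, for arbitrary separated factors and almost all weights (Theorem 2.1). Only the $r$ weights are generic, although they must serve for exponentially many nodes. The result is thus a smoothed analysis, in the sense of [12], of the algorithm in [3, 7, 8].

The proof views a branch of the tree as a Markov chain on the weights. Chains of this type describe repeated quantum non-demolition measurements [13], and our Lyapunov function is borrowed from that literature [14]. Convergence there rests on the assumption that the measurement distinguishes the competing states. Here the measurement basis is dictated by the current state, and it may distinguish nothing at all. We show that the chain cannot stall for long, because stalling expands volume faster than different trajectories can merge. This is a transfer operator argument in the tradition of [15].

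This paper is organized as follows. In Section 2 we recall the decomposition and state the main theorem. In Section 3 we study the Markov chain, and in Section 4 we complete the error analysis. In Section 5 we solve a two-term example exactly. In Section 6 we use it to compare DO and BO expansions. The findings are summarized in Section 7.

## 2. Recursive bi-orthogonal decomposition of sums of products

Let $\mathcal H_1,\mathcal H_2,\dots$ be real separable Hilbert spaces, e.g., $L^2$ spaces on intervals, and let $u\in\mathcal H_1\otimes\cdots\otimes\mathcal H_d$. The nodes of the tree are words $\omega=i_1\cdots i_k$ of length $|\omega|=k\le d-1$. Set $u_\emptyset=u$. For $|\omega|\le d-2$, let

$$u_\omega=\sum_i\psi_{\omega i}\otimes u_{\omega i}\tag{1}$$

be a bi-orthogonal decomposition with respect to variable $|\omega|+1$. The modes $\psi_{\omega i}$ are orthonormal, and the remainders $u_{\omega i}$ are orthogonal with non-increasing norms. This yields

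$$u=\sum_{|\omega|=d-1}\psi_{i_1}\otimes\psi_{i_1i_2}\otimes\cdots\otimes\psi_\omega\otimes u_\omega .\tag{2}$$

The terms are orthogonal and have norms $\Lambda_\omega=\|u_\omega\|$. In the notation of [3], $\Lambda_\omega=\lambda_{i_1}\lambda_{i_1i_2}\cdots\lambda_{i_1\cdots i_{d-1}}$. We denote by $e_N(u)$ the error made by keeping the $N$ largest terms of (2). Its square is the sum of the remaining $\Lambda_\omega^2$.

### 2.1. Convergence for almost all weights

Consider unit vectors $a_j^{(k)}\in\mathcal H_k$, for $1\le j\le r$ and $k\ge1$. We call this family *$(\ell,\kappa)$-separated* if

$$\prod_{k=k_0+1}^{k_0+\ell}\big|\langle a_j^{(k)},a_{j'}^{(k)}\rangle\big|\le\kappa\qquad\text{for all } j\ne j',\ k_0\ge0 .\tag{3}$$

The factors may be linearly dependent and may coincide in some variables. A finite family satisfying (3) can be extended to an infinite one by appending orthonormal factors. Let $\mathbb S$ be the unit sphere of $\mathbb R^r$ with its uniform probability measure $dc$, and define

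$$u[d,c]=\sum_{j=1}^r c_j\,a_j^{(1)}\otimes\cdots\otimes a_j^{(d)},\qquad c\in\mathbb S .\tag{4}$$

We have $\|u[d,c]\|^2\le r$. By (3), $\|u[d,c]\|\to1$ as $d\to\infty$, uniformly in $c$.

**Theorem 2.1.** *Let $r\ge2$, $\ell\ge1$ and $0<\kappa<1$. There are constants $\beta,C>0$, depending only on $r,\ell,\kappa$, with the following property. For every $(\ell,\kappa)$-separated family there is a Borel function $K:\mathbb S\to[0,\infty]$ with $\int_{\mathbb S}K\,dc\le C$ such that*

$$e_N(u[d,c])^2\le K(c)\,N^{-\beta}\qquad\text{for all } c\in\mathbb S,\ d\ge2,\ N\ge1 .\tag{5}$$

*This holds for every choice of modes at repeated singular values.*

In particular, $K$ is finite almost everywhere. The thresholding rule of [3, §2.4] discards a node once its norm falls below $\sigma$. Since norms decrease along branches, it retains exactly the terms with $\Lambda_\omega\ge\sigma$.

**Corollary 2.1.** *Under the same hypotheses, thresholding $u[d,c]$ at $\sigma\in(0,1]$ retains at most $r\sigma^{-2}$ nodes on each level. Its squared error is at most $(K(c)+2)\,\sigma^{2\beta/(1+\beta)}$ in every dimension.*

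*Proof.* On each level the squared norms of the nodes sum to $\|u\|^2\le r$. The squared error is at most $e_N^2+N\sigma^2$ for every $N$. Take $N=\lceil\sigma^{-2/(1+\beta)}\rceil$. ∎

**Remark.** Suppose that $c$ is random with density at most $B$ relative to $dc$. By Markov's inequality, with probability at least $1-\delta$, accuracy $\epsilon$ is reached in all dimensions with $\lceil (CB/(\delta\epsilon^2))^{1/\beta}\rceil$ terms.

### 2.2. Recursion for the coefficients

We identify the span of $a_1^{(k)},\dots,a_r^{(k)}$ isometrically with a subspace of $\mathbb R^r$, and let $A_k$ be the matrix with these columns. Let $T_k$ be the Gram matrix of the tails $t_j^{(k)}=a_j^{(k+1)}\otimes\cdots\otimes a_j^{(d)}$. We write $|\cdot|$ for the Euclidean norm and $D_y$ for the diagonal matrix with diagonal $y$. Squares and square roots of vectors are taken entrywise.

Every node of (4) on level $k$ has the form $u_\omega=\sum_jc_{\omega,j}t_j^{(k)}$, with $c_\emptyset=c$. If $|\omega|=k-1$, the modes in (1) are eigenvectors of

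$$\rho_\omega=A_kD_{c_\omega}T_kD_{c_\omega}A_k^{T},\qquad\text{and}\qquad c_{\omega i,j}=c_{\omega,j}\,\big(\psi_{\omega i}\cdot a_j^{(k)}\big).\tag{6}$$

We complete the modes to an orthonormal basis of $\mathbb R^r$ with null vectors of $\rho_\omega$, so that each node has exactly $r$ children, some possibly zero. Then

$$\sum_{|\omega|=n}|c_\omega|^2=1\qquad\text{for all } n\le d-1 .\tag{7}$$

The next lemma shows that a node close to a product contributes essentially one term to (2).

**Lemma 2.1.** *Let $t$ be a product of unit vectors and $v$ any element of the same tensor product space. Every recursive decomposition of $v$ contains a term whose norm $\Lambda$ satisfies $\|v\|^2-\Lambda^2\le2\operatorname{dist}(v,\mathbb Rt)^2$.*

*Proof.* We use induction on the number of variables, the case of one variable being trivial. Write $t=a\otimes t'$ and $v=\sum_i\psi_i\otimes v_i$. The distance from $v$ to $\mathbb Rt$ is at least its distance to the subspace of all $f\otimes t'$. Hence

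$$\operatorname{dist}(v,\mathbb Rt)^2\ge\sum_i\operatorname{dist}(v_i,\mathbb Rt')^2 .$$

The $v_i$ are orthogonal. By Bessel's inequality there is therefore an index $i_*$ such that $\langle v_i,t'\rangle^2\le\|v_i\|^2/2$ for all $i\ne i_*$. It follows that

$$2\operatorname{dist}(v,\mathbb Rt)^2\ge\|v\|^2-\|v_{i_*}\|^2+2\operatorname{dist}(v_{i_*},\mathbb Rt')^2 .$$

Now apply the induction hypothesis to $v_{i_*}$. ∎

## 3. A Markov chain for the weights

Far from the leaves, $T_k$ is close to the identity. In this Section we study the recursion (6) with $T_k=I$.

Let $\Delta$ be the open probability simplex in $\mathbb R^r$. Let $A$ be an invertible matrix with unit columns $a_j$, and put $G=A^TA$. For $p\in\overline\Delta$, the matrices

$$\rho(p)=AD_pA^T,\qquad M(p)=D_{\sqrt p}\,G\,D_{\sqrt p}$$

have the same eigenvalues $\mu_1\ge\dots\ge\mu_r\ge0$, and these sum to one. Since $AD_{\sqrt p}$ has Frobenius norm one,

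$$\|M(p)-M(q)\|\le2\,|\sqrt p-\sqrt q\,| .\tag{8}$$

Fix a Borel choice of orthonormal eigenvectors $\phi_i(p)$ of $\rho(p)$, and set $\alpha_{ij}=\phi_i\cdot a_j$. Then $\sum_i\alpha_{ij}^2=1$ and $\mu_i=\sum_jp_j\alpha_{ij}^2$. One step of the chain moves from $p$, with probability $\mu_i$, to the point $F_i(p)$ defined by

$$\mu_i\,F_i(p)_j=p_j\alpha_{ij}^2 .\tag{9}$$

We put $F_i(p)=p$ if $\mu_i=0$. Otherwise $F_i(p)=v_i^2$, where $v_i=\mu_i^{-1/2}D_{\sqrt p}A^T\phi_i$ is a unit eigenvector of $M(p)$. When $T_k=I$, this is the recursion (6) for $p=c_\omega^2/|c_\omega|^2$, and $\Lambda_{\omega i}^2=\mu_i\Lambda_\omega^2$. A sequence of matrices defines a chain $p_0,p_1,\dots$, whose coordinates we denote by $p_{k,j}$.

We shall use the Davis–Kahan theorem in the following form [16, Corollary 1]. Let $M,\tilde M$ be symmetric, and let $v,\tilde v$ be unit eigenvectors for their $i$th largest eigenvalues, with $v\cdot\tilde v\ge0$. If the $i$th eigenvalue of $M$ is at distance $\mathrm{gap}>0$ from its other eigenvalues, then

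$$|v-\tilde v|\le2^{3/2}\|M-\tilde M\|/\mathrm{gap}.\tag{10}$$

### 3.1. A Lyapunov function

Define $V(p)=\sum_{j<j'}\sqrt{p_jp_{j'}}$. It satisfies $1-\max_jp_j\le V(p)\le r/2$.

**Lemma 3.1.** *For all $p\in\overline\Delta$,*

$$V(p)-\sum_i\mu_iV(F_i(p))\ge\frac12\sum_i\mu_i\,\big|\sqrt p-\sqrt{F_i(p)}\big|^2 .$$

*Proof.* By (9), the left hand side equals

$$\frac12\sum_i\sum_{j<j'}\sqrt{p_jp_{j'}}\,\big(|\alpha_{ij}|-|\alpha_{ij'}|\big)^2 .$$

We have $\sqrt{p_jp_{j'}}\ge2p_jp_{j'}$. Moreover, with $b_i=\sqrt p\cdot\sqrt{F_i(p)}\in[0,1]$,

$$\sum_{j<j'}p_jp_{j'}\big(|\alpha_{ij}|-|\alpha_{ij'}|\big)^2=\mu_i-\Big(\sum_jp_j|\alpha_{ij}|\Big)^2=\mu_i(1-b_i^2).$$

Finally, $1-b_i^2\ge1-b_i=\frac12|\sqrt p-\sqrt{F_i(p)}|^2$. ∎

Thus $V$ is a supermartingale. It need not decrease, since all $F_i$ may fix the same interior point (see Section 5).

### 3.2. Volume expansion and preimages

Let $\operatorname{vol}$ be Lebesgue measure on $\Delta$ in the coordinates $z_j=\log(p_j/p_r)$, $j<r$. We call a step $(p,i)$ *regular* if $p\in\Delta$, the eigenvalue $\mu_i$ is simple, and $v_i$ has no zero entry. For each $i$ this is an open condition, under which $F_i$ is smooth and takes values in $\Delta$.

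**Lemma 3.2.** *At a regular step, the modulus of the Jacobian determinant of $F_i$ in the coordinates $z$ is*

$$J_i(p)=\prod_{k\ne i}\frac{\mu_i+\mu_k}{|\mu_i-\mu_k|}.\tag{11}$$

*In particular, $J_i\ge1$ and $\mu_i/J_i\le\min_{k\ne i}|\mu_i-\mu_k|$.*

*Proof.* The coordinates $z$ identify $\Delta$ with $\mathbb R^r/\mathbb R\mathbf 1$, and rescaling $p$ does not change the eigenvectors. A variation $\xi$ of $\log p$ changes $M$ by $\frac12(D_\xi M+MD_\xi)$. First-order perturbation theory gives

$$dv_i=\frac12\sum_{k\ne i}\frac{\mu_i+\mu_k}{\mu_i-\mu_k}\,v_kv_k^TD_{v_i}\xi .$$

The variation $\xi'$ of $\log F_i$ satisfies $D_{v_i}\xi'=2\,dv_i$. Now $D_{v_i}$ is an isomorphism from $\mathbb R^r/\mathbb R\mathbf 1$ onto $\mathbb R^r/\mathbb Rv_i$. It conjugates the map $\xi\mapsto\xi'$ to an operator with eigenvalues $(\mu_i+\mu_k)/(\mu_i-\mu_k)$, $k\ne i$. The last two assertions follow because every factor in (11) is at least one. ∎

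To count preimages we rewrite the eigenvalue problem as the system $y_j(Gy)_j=q_j$. This is the classical symmetric matrix scaling problem [17], whose solutions are also called inverse eigenvectors [18]. Uniqueness in each orthant is known. We need the following quantitative version.

**Lemma 3.3.** *Let $(p,i)\ne(\tilde p,\tilde\imath)$ be regular steps with the same endpoint $q$. Let $\mu,\tilde\mu$ be their eigenvalues, and $v,\tilde v$ corresponding unit eigenvectors of $M(p),M(\tilde p)$. Put $B=\{j:v_j=-\tilde v_j\}$. Then*

$$\sum_{j\in B}\sqrt{p_j\tilde p_j}\ge\sqrt{\mu\tilde\mu}.\tag{12}$$

*Consequently, at most $2^{r-1}$ regular steps end at $q$.*

*Proof.* Put $y_j=v_j\sqrt{p_j/\mu}$ and $\tilde y_j=\tilde v_j\sqrt{\tilde p_j/\tilde\mu}$. The eigenvalue equations read $y_j(Gy)_j=q_j=\tilde y_j(G\tilde y)_j$. The vector $w=y-\tilde y$ is nonzero, since $y$ and $q$ determine $p/\mu$, and hence $\mu$, $p$ and $i$.

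Let $\pi_j=(p_j\tilde p_j/\mu\tilde\mu)^{1/2}$. From $(Gw)_j=-q_jw_j/(y_j\tilde y_j)$ we obtain $(Gw)_j=w_j/\pi_j$ for $j\in B$, and $(Gw)_j=-w_j/\pi_j$ for $j\notin B$. Write $w=w'+w''$, with $w'$ supported on $B$ and $w''$ on its complement. Then

$$0<\sum_j\frac{w_j^2}{\pi_j}=(w'-w'')^TGw\le w'^TGw'\le\Big(\sum_{j\in B}|w_j|\Big)^2\le\Big(\sum_{j\in B}\pi_j\Big)\sum_j\frac{w_j^2}{\pi_j},$$

where we used $w''^TGw''\ge0$ and $|G_{jj'}|\le1$. This proves (12). In particular, $B$ is nonempty for either choice of the sign of $\tilde v$. Distinct steps therefore have distinct sign patterns, up to a global sign. ∎

A *path* $\Pi$ consists of an initial state and a sequence of indices. It is regular if all its steps are. We denote by $P(\Pi)$ the product of its transition probabilities and, if it is regular, by $J(\Pi)$ the product of its Jacobians (11).

### 3.3. Loss of mass along stalled paths

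The next result is the main estimate. Over a block of $\ell$ steps, either $V$ contracts in the mean or the transfer operator contracts in the supremum norm.

**Proposition 3.1.** *There are $\gamma,s\in(0,1)$, depending only on $r,\ell,\kappa$, with the following property. Consider $\ell$ steps of the chain, defined by invertible matrices whose unit columns satisfy (3) with $k_0=0$. Let*

$$S=\big\{p\in\overline\Delta:\ \mathbb E[V(p_\ell)\mid p_0=p]>(1-\gamma)V(p)\big\}.$$

*Then, for every $q\in\Delta$,*

$$\sum_{\Pi}\frac{P(\Pi)}{J(\Pi)}\le1-\frac s2,\tag{13}$$

*where the sum is over all regular paths of length $\ell$ that start in $S$ and end at $q$.*

*Proof. Step 1: contraction near the vertices.* For an index sequence $\omega$, let $w_j(\omega)$ be the product of the numbers $|\alpha_{ij}|$ along the path. Then $\sum_\omega w_j(\omega)^2=1$, and (9) gives

$$\mathbb E\,V(p_\ell)=\sum_{j<j'}\sqrt{p_{0,j}\,p_{0,j'}}\,\sum_\omega w_j(\omega)w_{j'}(\omega).\tag{14}$$

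Each inner sum is at most one.

Suppose that the first coordinate of a state $p$ is at least $1-\xi$. Then $\mu_1\ge a_1^T\rho(p)a_1\ge1-\xi$. Since $1-\mu_1=\sum_jp_j(1-\alpha_{1j}^2)$, both $\alpha_{11}^2$ and the first coordinate of $F_1(p)$ are at least $1-2\xi$.

Now let $p_{0,1}\ge1-\eta$, and put $\xi=2^\ell\eta$. Along $\omega_*=1\cdots1$ we have $\alpha_{11}^2\ge1-\xi$ at every step, so $\phi_1$ is within $\sqrt{2\xi}$ of $\pm a_1$. Hence $1-w_1(\omega_*)^2\le\ell\xi$. By (3), also $w_j(\omega_*)\le\kappa+\ell\sqrt{2\xi}$ for $j\ne1$. Applying the Cauchy–Schwarz inequality to the terms with $\omega\ne\omega_*$, we get

$$\sum_\omega w_1(\omega)w_j(\omega)\le\kappa+\ell\sqrt{2\xi}+\sqrt{\ell\xi}\le\frac{1+\kappa}2,$$

provided $\eta=\eta(\ell,\kappa)\in(0,\frac12)$ is small enough. The pairs containing the index $1$ carry at least a fraction $1/r$ of $V(p_0)$. Thus (14) is at most $\big(1-\frac{1-\kappa}{2r}\big)V(p_0)$. The same holds near the other vertices.

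*Step 2: choice of constants.* Put

$$s=\frac{\eta\,(1-\kappa^{1/\ell})}{2r},\qquad h=2^{-r\ell}\,\frac s4 .$$

Choose $\delta\in(0,h^2/7]$ such that $(1-s+4r\delta)(1+4r\delta)^{\ell-1}\le1-3s/4$, and let

$$\gamma=\min\Big\{\frac{1-\kappa}{2r},\ \frac{h\delta^2}{\ell r}\Big\}.$$

By Step 1, $\max_jp_j<1-\eta$ on $S$.

Call a path in (13) *heavy* if $P/J>h$. By Lemma 3.3 the other paths contribute at most $2^{(r-1)\ell}h\le s/4$. Every step of a heavy path has $\mu_i/J_i>h$. By Lemma 3.2, its eigenvalue and its spectral gap both exceed $h$.

For $p_0\in S$, Lemma 3.1 yields $\mathbb E\sum_{k=1}^\ell|\sqrt{p_k}-\sqrt{p_{k-1}}|^2\le\gamma r$. A heavy path has probability greater than $h$, so along it

$$|\sqrt{p_k}-\sqrt{p_{k'}}|\le\sqrt{\ell r\gamma/h}\le\delta\qquad\text{for all }k,k' .\tag{15}$$

*Step 3: each index sequence carries at most one heavy path.* Otherwise two such paths merge at some step. This gives regular steps $(p,i)\ne(\tilde p,i)$ with a common endpoint $q'$. By (8) and (15), $\|M(p)-M(\tilde p)\|\le4\delta$. By (10), their eigenvectors can be chosen with $|v-\tilde v|\le12\delta/h$.

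For the set $B$ of Lemma 3.3 we have $\sum_{j\in B}q'_j=|v-\tilde v|^2/4$. Using (15) again,

$$\Big(\sum_{j\in B}p_j\Big)^{1/2}\le\frac{6\delta}h+\delta\le h,$$

and likewise for $\tilde p$. Therefore $\sum_{j\in B}\sqrt{p_j\tilde p_j}\le h^2<\sqrt{\mu\tilde\mu}$, which contradicts (12).

*Step 4: summation.* Let $\nu^{(k)}_1\ge\dots\ge\nu_r^{(k)}$ be the eigenvalues of $M(q)$ for the $k$th matrix. By (8), (15) and Lemma 3.2, the $k$th step of a heavy path satisfies

$$\frac{\mu_1}{J_1}\le\nu_1^{(k)}-\nu_2^{(k)}+4\delta\quad\text{if its index is }1,\qquad\frac{\mu_i}{J_i}\le\nu_i^{(k)}+2\delta\quad\text{if its index is }i\ge2 .$$

By Step 3, the heavy paths contribute at most $\prod_{k=1}^\ell(1-\nu_2^{(k)}+4r\delta)$.

If a heavy path exists, then $\max_jq_j\le1-\eta+2\delta\le1-\eta/2$. Hence two coordinates $q_j,q_{j'}$ are at least $\eta/(2r)$. By (3), one of the $\ell$ matrices, say the $k$th, has $|G_{jj'}|\le\kappa^{1/\ell}$. The corresponding $2\times2$ principal submatrix of $M(q)$ has both eigenvalues at least $s$. By interlacing, $\nu_2^{(k)}\ge s$. The heavy paths thus contribute at most $1-3s/4$, and (13) follows. ∎

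## 4. Error analysis

Two difficulties remain. The simplex has infinite volume, and the matrices $T_k$ are not exactly the identity. We deal with the first by perturbing the factors slightly. We then remove the perturbation and restore $T_k$ in a single comparison argument. Throughout, $C$ denotes constants that depend only on $r,\ell,\kappa$.

### 4.1. Perturbation of the factors

Let $\mathcal B_L=\{p\in\Delta:|z_j|\le L\text{ for all }j<r\}$.

**Lemma 4.1.** *Let $A$ have unit columns, let $\varepsilon,\tau,\mu_*\in(0,\frac12]$, and let $L\ge1$. There is an invertible matrix $\hat A$ with unit columns, $|\hat a_j-a_j|\le\varepsilon$, such that the following holds. Let $Z$ be the set of $p\in\mathcal B_L$ for which $\hat AD_p\hat A^T$ has a unit eigenvector $\phi$, with eigenvalue at least $\mu_*$, satisfying $\min_j|\phi\cdot\hat a_j|\le\tau$. Then*

$$\operatorname{vol}(Z)\le CL^{r-1}\,\tau\,\varepsilon^{-r^2}\mu_*^{-r}.$$

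*Proof.* We may assume $\tau\le\mu_*/8$, since otherwise the bound is trivial. Draw $b_j$ independently and uniformly from the balls of radius $\varepsilon/2$ about $a_j$. Then $\frac34\le|b_j|\le\frac54$, and the joint density is at most $C\varepsilon^{-r^2}$. For $w\in\Delta$, let $E(w)$ be the event that $\sum_kw_kb_kb_k^T$ has a unit eigenvector $\phi$, with eigenvalue $\mu\ge\mu_*/2$, such that $|\phi\cdot b_j|\le2\tau$ for some $j$.

Take a $\tau$-net of the unit sphere with at most $C\tau^{1-r}$ points. On $E(w)$, choose a net point $\phi'$ within $\tau$ of $\phi$, and write $b_k=s_k\phi'+b_k^\perp$ with $b_k^\perp\perp\phi'$. Since $|\sum_kw_ks_kb_k-\mu\phi'|\le2\tau$, we have

$$|s_j|\le4\tau,\qquad\Big|\sum_kw_ks_kb_k^\perp\Big|\le2\tau,\qquad\sum_kw_ks_k^2\ge\frac{\mu_*}4 .$$

The last inequality gives an index $l$ with $w_l|s_l|\ge\mu_*/(8r)$. Fix $\phi'$, $j$ and $l$. Given all other coordinates, the second inequality confines $b_l^\perp$ to an $(r-1)$-dimensional ball of radius $16r\tau/\mu_*$. The first confines $s_j$ to an interval of length $8\tau$. Integrating, and summing over $\phi',j,l$, yields

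$$\mathbb P(E(w))\le C\tau\,\varepsilon^{-r^2}\mu_*^{1-r}.$$

By Fubini's theorem we can fix linearly independent $b_j$ such that the set of $w\in\mathcal B_{L+2}$ for which $E(w)$ holds has volume at most $CL^{r-1}\tau\varepsilon^{-r^2}\mu_*^{1-r}$. Put $\hat a_j=b_j/|b_j|$. For $p\in Z$, define

$$w_j=\frac{p_j|b_j|^{-2}}{Y},\qquad Y=\sum_kp_k|b_k|^{-2}<2 .$$

Then $\sum_kw_kb_kb_k^T=Y^{-1}\hat AD_p\hat A^T$, so $E(w)$ holds. The map $p\mapsto w$ translates each coordinate $z_j$ by a constant of modulus at most $2$. It therefore preserves volume and sends $\mathcal B_L$ into $\mathcal B_{L+2}$, which proves the bound. ∎

### 4.2. Concentration of the reference chain

Fix an $(\ell,\kappa)$-separated family and a multiple $n$ of $\ell$. Set

$$\mu_*=(2r)^{-n},\qquad\varepsilon=\big(44\cdot2^r(2r)^{3/2}\big)^{-n},\qquad\tau=2^{-rn}\varepsilon^{r^2}\mu_*^r,\qquad L=n+2n\log\frac1\tau .\tag{16}$$

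Note that $L\le Cn^2$. Lemma 4.1, applied to $A_1,\dots,A_n$, gives matrices $\hat A_k$ and sets $Z_k$ with $\operatorname{vol}(Z_k)\le CL^{r-1}2^{-rn}$.

We assume $n\ge n_0$, where $n_0=n_0(r,\ell,\kappa)\ge1$ is such that $2\ell\varepsilon\le(1-\kappa)/2$. Then Proposition 3.1 applies to each block of $\ell$ consecutive matrices $\hat A_k$, with $(1+\kappa)/2$ in place of $\kappa$. Below, $\gamma$ and $s$ are the corresponding constants.

The *reference chain* uses the matrices $\hat A_k$ and starts at $p_0=c^2$, with $c$ uniform on $\mathbb S$. It does not depend on $d$. Let $\Gamma$ be the event that its path $\Pi$ of length $n$ satisfies:

- (G1) $\min_jp_{0,j}\ge e^{-n}$ and $P(\Pi)\ge\mu_*$;
- (G2) $p_{k-1}\notin Z_k$ for $1\le k\le n$;
- (G3) $\Pi$ is regular and $J(\Pi)\le2^{rn}$.

**Proposition 4.1.** *There is $b=b(r,\ell,\kappa)\in(0,\log2]$ such that*

$$\mathbb E\big[\mathbf 1_\Gamma\max_jp_{n,j}\big]\ge1-Ce^{-bn}.$$

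*Proof.* The law of $p_0$ has density $C\prod_jp_j^{1/2}\le C$ with respect to $\operatorname{vol}$. Let $\Phi\ge0$ be a Borel function of the first $k$ steps. The area formula, applied to each index sequence, gives

$$\mathbb E[\Phi;\ \text{the first }k\text{ steps are regular}]\le C\int_\Delta\ \sum_{\Pi\to q}\Phi(\Pi)\frac{P(\Pi)}{J(\Pi)}\ d\operatorname{vol}(q).\tag{17}$$

The sum runs over regular paths of length $k$ ending at $q$. By Lemma 3.3 it has at most $2^{(r-1)k}$ terms.

There are $r^n$ index sequences, so (G1) fails with probability at most $Ce^{-n/2}+2^{-n}$.

Assume (G1), and suppose that $p_{k-1}\in\mathcal B_L\setminus Z_k$. The eigenvalue chosen at step $k$ is at least $\mu_*$. Hence all its unit eigenvectors satisfy $|\phi\cdot\hat a_j^{(k)}|>\tau$ for every $j$. In particular it is simple, for otherwise one of them would be orthogonal to $\hat a_1^{(k)}$. The step is thus regular, and $p_{k,j}\ge\tau^2p_{k-1,j}$ by (9). By induction and the choice of $L$, the path is regular and stays in $\mathcal B_L$ up to the first failure of (G2). By (17),

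$$\mathbb P\big(\text{(G1) holds, (G2) fails}\big)\le C\sum_{k=1}^n2^{(r-1)(k-1)}\operatorname{vol}(Z_k)\le CL^{r-1}2^{-n}.$$

Next, take $\Phi=J(\Pi)\mathbf 1_{\{p_n\in\mathcal B_L\}}$ in (17) and use Markov's inequality. We find that

$$\mathbb P\big(\text{(G1) and (G2) hold, (G3) fails}\big)\le C\,2^{-rn}\,2^{(r-1)n}L^{r-1}=CL^{r-1}2^{-n}.$$

Altogether, $\mathbb P(\Gamma^c)\le CL^{r-1}e^{-n/2}$.

Divide the $n$ steps into $n/\ell$ blocks. Let $X$ be the number of blocks whose initial state lies outside the set $S$ of that block. Put $\chi=2^{-r\ell}s/4$ and $\theta=1-s/4$. Consider the regular paths across one block that end at a given point, and multiply $P/J$ by $\chi$ for those starting outside $S$. By (13) and Lemma 3.3, their total is at most

$$1-\frac s2+2^{(r-1)\ell}\chi\le\theta .$$

Summing in (17) one block at a time gives $\mathbb E[\chi^X;\Gamma]\le CL^{r-1}\theta^{n/\ell}$. Define $\zeta>0$ by $\chi^\zeta=\theta^{1/(2\ell)}$. Then

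$$\mathbb P\big(\Gamma\cap\{X<\zeta n\}\big)\le CL^{r-1}\theta^{n/(2\ell)}.$$

On the other hand, let $X_k$ be the same count over the first $k$ blocks. By Lemma 3.1 and the definition of $S$, the sequence $(1-\gamma)^{-X_k}V(p_{k\ell})$ is a supermartingale. Therefore

$$\mathbb E\big[V(p_n);\,X\ge\zeta n\big]\le r(1-\gamma)^{\zeta n}.$$

Since $1-\max_jp_{n,j}\le\min\{1,V(p_n)\}$ and $L\le Cn^2$, the claim follows. ∎

### 4.3. Comparison with the exact recursion

By (3), $\|T_k-I\|\le r\kappa^{\lfloor(d-k)/\ell\rfloor}$. Hence there is $D=D(r,\ell,\kappa)\ge2$ such that $\|T_k-I\|\le\varepsilon$ whenever $k\le n$ and $d\ge Dn$.

**Lemma 4.2.** *Let $d\ge Dn$. Let $\Pi$ be a path of the reference chain in $\Gamma$, with initial state $c^2$ and index sequence $\omega$. Then the node $\omega$ of $u[d,c]$ satisfies*

$$\max_jc_{\omega,j}^2\ge P(\Pi)\big(\max_jp_{n,j}-2^{1-n}\big).$$

*Proof.* Let $y_k$ and $\psi_k$ be the coefficient vectors and modes of (6) along $\omega$. Let $\hat y_k$ and $\hat\psi_k$ be the corresponding vectors when $A_k$ and $T_k$ are replaced by $\hat A_k$ and $I$. We choose signs so that $\psi_k\cdot\hat\psi_k\ge0$. Then $y_0=\hat y_0=c$, $|\hat y_n|^2=P(\Pi)$ and $\hat y_k^2/|\hat y_k|^2=p_k$.

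Put $E_k=|y_k-\hat y_k|/|\hat y_k|$, and suppose that $E=E_{k-1}\le1$. Rescale both vectors so that $|\hat y_{k-1}|=1$. The matrices $A_kD_{y_{k-1}}$ and $\hat A_kD_{\hat y_{k-1}}$ then have Frobenius norms at most $2$ and $1$, and they differ by at most $E+\varepsilon$ in that norm. The two versions of the matrix in (6) therefore differ by at most

$$4\varepsilon+3(E+\varepsilon)\le7(E+\varepsilon).$$

Let $\mu$ and $J$ be the eigenvalue and Jacobian of the $k$th reference step. Its gap is at least $\mu/J$ by Lemma 3.2. Hence (10) gives $|\psi_k-\hat\psi_k|\le20(E+\varepsilon)J/\mu$. By (6),

$$|y_k-\hat y_k|\le E+\varepsilon+|\psi_k-\hat\psi_k|,\qquad|\hat y_k|=\sqrt\mu .$$

It follows that

$$E_k+\varepsilon\le22\,J\mu^{-3/2}\,(E_{k-1}+\varepsilon).$$

Each factor $22J\mu^{-3/2}$ exceeds one. By (G1), (G3) and (16), their product over the $n$ steps is at most $2^{-n}/\varepsilon$. Induction now gives $E_k\le2^{-n}$ for all $k\le n$. Thus

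$$\max_j|y_{n,j}|\ge|\hat y_n|\big(\max_j\sqrt{p_{n,j}}-2^{-n}\big),$$

which implies the claim. ∎

**Proof of Theorem 2.1.** For multiples $n\ge n_0$ of $\ell$, define

$$Q_n(c)=1-\mathbb E\big[\mathbf 1_\Gamma\max_jp_{n,j}\,\big|\,c\big]+2^{1-n}\ge0 .$$

This Borel function depends neither on $d$ nor on the choice of modes for $u[d,c]$. By Proposition 4.1, $\int Q_n\,dc\le Ce^{-bn}$. For $d\ge Dn$, equation (7) and Lemma 4.2 give

$$\sum_{|\omega|=n}\Big(|c_\omega|^2-\max_jc_{\omega,j}^2\Big)\le Q_n(c).$$

By the triangle and Cauchy–Schwarz inequalities, the squared distance from $u_\omega$ to its largest summand $c_{\omega,j}t_j^{(n)}$ is at most $r(|c_\omega|^2-\max_jc_{\omega,j}^2)$. Below each of the $r^n$ nodes of level $n$, keep the single term supplied by Lemma 2.1. This yields

$$e_{r^n}(u[d,c])^2\le2r\,Q_n(c)\qquad\text{for } d\ge Dn .\tag{18}$$

Let $K_0=1+\sum_ne^{bn/2}Q_n$, so that $\int K_0\,dc\le C$, and put $\beta=b/(2D\log r)$. If $N\ge r^{d-1}$, then $e_N=0$. Otherwise, let $n\ge0$ be the largest multiple of $\ell$ with $r^{Dn}\le N$. Then

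$$Dn<d,\qquad r^n\le N,\qquad e^{-bn/2}\le CN^{-\beta}.$$

If $n\ge n_0$, then (18) gives $e_N^2\le2rK_0e^{-bn/2}$. If $n<n_0$, then $e_N^2\le r\le Ce^{-bn/2}$. In both cases (5) holds with $K=CK_0$. ∎

## 5. An example: sums of two products

Let $r=2$, and suppose that $a_1^{(d)}\perp a_2^{(d)}$. Then $T_k=I$ for all $k<d$, so the chain of Section 3 describes the decomposition exactly. Assume that $g_k=|\langle a_1^{(k)},a_2^{(k)}\rangle|\in(0,1)$ for $k<d$. Define the imbalance $m=c_1^2-c_2^2\in(-1,1)$, and put

$$S_k=m^2+(1-m^2)\,g_1^2\cdots g_k^2,\qquad S_0=1,\qquad R_k=\sqrt{S_k/S_{k-1}} .$$

**Proposition 5.1.** *The terms of (2) have squared norms*

$$\Lambda_\omega^2=\prod_{k=1}^{d-1}\frac{1\pm R_k}2,\tag{19}$$

*with the plus sign where $i_k=1$. On level $k$, the imbalance of every normalized node has modulus $|m|/\sqrt{S_k}$. The first child keeps the sign of its parent's imbalance, and the second child reverses it.*

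*Proof.* At a state with imbalance $m'$ and overlap $g$, the matrix $M$ equals

$$\frac12\begin{pmatrix}1+m'&\pm g\sqrt{1-m'^2}\\ \pm g\sqrt{1-m'^2}&1-m'\end{pmatrix}.$$

Its eigenvalues are $(1\pm R)/2$, where $R^2=m'^2+g^2(1-m'^2)$. The squared entries of the corresponding unit eigenvectors have imbalance $\pm m'/R$. If $m'^2=m^2/S_{k-1}$ and $g=g_k$, then $R=R_k$ and $m'^2/R^2=m^2/S_k$. The result follows by induction. ∎

**Corollary 5.1.** *Let $g_k=g$ for all $k<d$, and put $s_g=\log\frac{1+g}2\big/\log g$. Then*

$$e_N^2\ge1-N\big(m^2+g^{2d-2}\big)^{s_g/2},\qquad\text{and}\qquad e_{2^n}^2\le\frac{g^{2n}}{2m^2}\quad\text{if } m\ne0 .\tag{20}$$

*For $n\le d-1$, the upper bound is achieved by the terms with $i_k=1$ for all $k>n$.*

*Proof.* We have $g\le R_k<1$. Convexity of $t\mapsto\log\frac{1+e^t}2$ gives $\frac{1+R_k}2\le R_k^{s_g}$. Hence every $\Lambda_\omega^2$ is at most $S_{d-1}^{s_g/2}$, which proves the lower bound. The terms with $i_k=2$ for some $k>n$ have total squared norm at most

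$$\sum_{k>n}\frac{1-R_k}2\le\sum_{k>n}\frac{S_{k-1}-S_k}{2S_{k-1}}\le\frac{g^{2n}}{2m^2}.\qquad∎$$

For instance, let $d=50$ and $g=1/5$. If $m=0$, all $2^{49}$ terms have norm below $3.7\times10^{-6}$. The threshold $\sigma=10^{-5}$ used in [3] then returns the zero function. If instead $|m|=10^{-3}$, then $128$ terms give an error below $10^{-2}$, in this and every other dimension.

**Remark (exceptional weights).** The failure at $m=0$ is not caused by the orthogonal last factor. Take the factors $(\cos\vartheta,\pm\sin\vartheta)$ in every variable, with $0<\vartheta<\pi/4$ and $|c_1|=|c_2|$. Then (6) is diagonal at every node, so the coordinate vectors are modes. All terms have norm at most $\sqrt2\cos^{d-1}\vartheta$, and therefore $K(c)=\infty$.

**Remark (the rate).** Fix $N$ and take $d$ large. By (20), $e_N^2\ge1/2$ on a set of weights whose measure is at least a constant times $N^{-1/s_g}$. The rate in Theorem 2.1 therefore cannot be faster than algebraic.

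**Remark (separation).** Let $g_k=1-1/d$, and fix any $m\in(-1,1)$. Then $1-R_k$ is of order $1/d$, uniformly in $k<d$. Fix $\nu\ge1$. By (19), each term with exactly $\nu$ minus signs has squared norm $O(d^{-\nu})$. Together these terms have squared norm bounded below as $d\to\infty$. Hence some fixed accuracy requires at least a constant times $d^\nu$ terms. Some separation is thus needed for a bound that is uniform in $d$ and in the factors.

## 6. DO-TT and BO-TT expansions of a time-dependent sum

In Section 5 the exceptional weights have codimension one, so a PDE solution can cross them. We now compare the two propagators of [3] at such a crossing.

The BO-TT expansion of a function $u(t)$ is, up to normalization, its decomposition (2) at each time. The DO-TT propagator for $\partial_tu=\mathcal Gu$ evolves a fixed finite tree $\tilde u=\Psi_\emptyset$, with $\Psi_\omega=\sum_i\psi_{\omega i}\otimes\Psi_{\omega i}$. Its equations are [3, §3.1 and §4]

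$$\partial_t\Psi_{\omega i}=N_{\omega i},\qquad\sum_{i'}\langle\Psi_{\omega i},\Psi_{\omega i'}\rangle\,\partial_t\psi_{\omega i'}=(I-P_\omega)\langle N_\omega,\Psi_{\omega i}\rangle .\tag{21}$$

Here $N_\emptyset=\mathcal G\tilde u$ and $N_{\omega i}=\langle N_\omega,\psi_{\omega i}\rangle$, while $P_\omega$ projects onto the span of the modes $\psi_{\omega i}$. We consider (21) on trigonometric polynomials of any fixed degree at least one. It is then an ordinary differential equation, whose solution is unique as long as the Gram matrices on the left are nonsingular.

Fix $0<\vartheta<\pi/4$, and set $g=\cos2\vartheta$ and $a_\pm(x)=\pi^{-1/2}\cos(x\mp\vartheta)$. The function

$$u(\mathbf x,t)=e^{-(d-1)t}\left[e^{-t}\,\frac{\cos x_d}{\sqrt\pi}\prod_{k<d}a_+(x_k)+\frac{e^{-1}}{\sqrt{2\pi}}\prod_{k<d}a_-(x_k)\right]\tag{22}$$

solves $\partial_tu=\nabla^2u$ on $[0,2\pi]^d$ with periodic boundary conditions. Errors below are measured in $L^2$, relative to $\|u(t)\|$.

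**Theorem 6.1.** *For the solution (22), the two nonzero singular values at each node are distinct at all times. Moreover, for $0\le n\le d-1$:*

1. *At $t\ne1$, the $2^n$ largest BO-TT terms of $u(t)$ have squared error at most $g^{2n}/(2\tanh^2(1-t))$. At $t=1$, any $N$ of its BO-TT terms have squared error at least $1-N\big(\frac{1+g}2\big)^{d-1}$.*
2. *Start the DO-TT propagator at $t=0$ from the $2^n$ terms with $i_k=1$ for all $k>n$. Its Gram matrices are never singular, and its error is at most $3g^n$ for all $t\ge0$.*
3. *Start the DO-TT propagator at $t=1$ from any $N$ terms of (2) that give nonsingular Gram matrices. Its squared error is at least $1-N\big(\frac{1+g}2\big)^{d-1}$ for all $t\ge1$.*

*Proof.* After normalization, $u(t)$ is the function of Corollary 5.1 with $m=\tanh(1-t)$. Since $0<R_k<1$, the singular values are positive and distinct. Item 1 is (20).

In items 2 and 3, all initial modes in the variables $x_1,\dots,x_{d-1}$ lie in the span of $\cos x$ and $\sin x$. Keep these modes fixed, and evolve every $\Psi_\omega$ by

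$$\partial_t\Psi_\omega=\big(\partial_{x_d}^2-(d-1)\big)\Psi_\omega .$$

Then $\tilde u$ solves the heat equation and $N_\omega=\partial_t\Psi_\omega$. Consequently, $\langle N_\omega,\Psi_{\omega i}\rangle$ lies in the range of $P_\omega$, and (21) holds. This evolution is linear and injective, so nonsingular Gram matrices remain nonsingular.

For item 2 we first check nonsingularity at $t=0$. Let $I(\Psi)$ be the squared norm of the component of $\Psi$ along $\cos x_d$, minus that of its component along the constant function of $x_d$. This quantity is additive over children. By Proposition 5.1, truncation multiplies $I$ at all nodes of level $n$ by one and the same positive number. It therefore does so at all their ancestors. Two truncated siblings thus have nonzero values of $I$ with opposite signs, and cannot be proportional. Below level $n$, each node has a single nonzero child.

By (20), the squared absolute error at $t=0$ is at most

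$$\frac{(1+e^{-2})\,g^{2n}}{2\tanh^21}\le g^{2n}.$$

Hence $\|u(t)-\tilde u(t)\|\le e^{-(d-1)t}g^n$, whereas $\|u(t)\|\ge e^{-(d-1)t-1}$. This proves item 2.

For item 3, note that $m=0$ at $t=1$. The modes at every node are then $\pi^{-1/2}\cos x$ and $\pi^{-1/2}\sin x$, up to sign. Thus $\tilde u(t)$ lies in a sum of $N$ orthogonal subspaces. Each consists of a fixed product of these modes times an arbitrary function of $x_d$. At every time, the projection of $u(t)$ onto such a subspace has squared norm at most

$$\cos^{2(d-1)}\vartheta\,\|u(t)\|^2=\Big(\frac{1+g}2\Big)^{d-1}\|u(t)\|^2 .\qquad∎$$

**Remark.** The DO and BO modes on a single level are related by an invertible linear transformation; see [19] and [3, Theorem 3.1]. It is noted in [3] that the lower levels must be recomputed after this transformation. Theorem 6.1 shows that the recomputation can change the number of terms needed from bounded to exponential in $d$, in either direction. Item 1 concerns the BO-TT expansion of the exact solution. We make no claim about a BO integrator run with truncated ranks.

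## 7. Summary

We proved that the recursive bi-orthogonal decomposition of a sum of $r$ separated products converges at a dimension-independent algebraic rate, for almost all real weights. The same holds for its thresholded version. The proof combines a supermartingale with a Jacobian formula and a bound on preimages, which together prevent the weights from stalling away from a single product. An exactly solvable example shows that exceptional weights exist and that some separation is needed. It also shows that DO-TT and BO-TT expansions of the same solution can need exponentially different numbers of terms.

The exponent $\beta$ given by our proof is very small and deteriorates rapidly with $r$ and $\ell$. We have not determined its optimal value. We also leave open whether, without separation, generic weights and a fixed accuracy require only polynomially many terms in $d$.

## References

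[1] G. Beylkin and M. J. Mohlenkamp. Algorithms for numerical analysis in high dimensions. *SIAM J. Sci. Comput.* 26 (2005), 2133–2159.

[2] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33 (2011), 2295–2317.

[3] A. Dektor and D. Venturi. Dynamically orthogonal tensor methods for high-dimensional nonlinear PDEs. arXiv:1907.05924 (2019).

[4] T. P. Sapsis and P. F. J. Lermusiaux. Dynamically orthogonal field equations for continuous stochastic dynamical systems. *Physica D* 238 (2009), 2347–2360.

[5] M. Cheng, T. Y. Hou and Z. Zhang. A dynamically bi-orthogonal method for time-dependent stochastic partial differential equations I. *J. Comput. Phys.* 242 (2013), 843–868.

[6] A. Dektor and D. Venturi. Dynamic tensor approximation of high-dimensional nonlinear PDEs. arXiv:2007.09538 (2020).

[7] J. Salmi, A. Richter and V. Koivunen. Sequential unfolding SVD for tensors with applications in array signal processing. *IEEE Trans. Signal Process.* 57 (2009), 4719–4733.

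[8] K. Batselier, H. Liu and N. Wong. A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms. *SIAM J. Matrix Anal. Appl.* 36 (2015), 1315–1337.

[9] M. Azaïez, F. Ben Belgacem and T. Chacón Rebollo. Recursive POD expansion for reaction-diffusion equation. *Adv. Model. Simul. Eng. Sci.* 3 (2016).

[10] M. Azaïez, T. Chacón Rebollo, E. Perracchione and J. M. Vega. Recursive POD expansion for the advection-diffusion-reaction equation. *Commun. Comput. Phys.* 24 (2018), 1556–1578.

[11] M. Griebel, H. Harbrecht and R. Schneider. Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness. *Math. Comp.* 92 (2023), 1729–1746.

[12] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51 (2004), 385–463.

[13] M. Bauer and D. Bernard. Convergence of repeated quantum non-demolition measurements and wave function collapse. arXiv:1106.4953 (2011).

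[14] N. H. Amini, M. Bompais and C. Pellegrini. Exponential selection and feedback stabilization of invariant subspaces of quantum trajectories. arXiv:2310.04599 (2023).

[15] A. Lasota and J. A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.* 186 (1973), 481–488.

[16] Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102 (2015), 315–323.

[17] A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numer. Math.* 12 (1968), 83–90.

[18] G. Ambrus. Isotropic decompositions via inverse eigenvectors. arXiv:2607.26048 (2026).

[19] M. Choi, T. P. Sapsis and G. E. Karniadakis. On the equivalence of dynamically orthogonal and bi-orthogonal methods: theory and numerical simulations. *J. Comput. Phys.* 270 (2014), 1–20.
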